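# Completeness of high-index saddle dynamics for stiff energies, and its failure in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution landscapes are computed by launching high-index saddle dynamics (HiSD) near known stationary points. We study whether the unmodified dynamics and its Gram–Schmidt scheme can reach every saddle in this way when the initial directional vectors are free. The answer is positive for sufficiently stiff energies, which include fine Galerkin discretizations of semilinear elliptic energies whose potential has bounded second and third derivatives. Fix the relaxation parameters, the perturbation size, and bounds on the distance and nondegeneracy of the target. Then a single random search finds any given saddle with a probability bounded below independently of the mesh. Under an additional non-orthogonality condition, the starting stationary point and the saddle are joined by a single HiSD orbit. Without stiffness the answer can be negative. For every compact range of relaxation ratios we construct an open set of planar double wells in which no index-1 search launched near one minimum can leave its well, whatever the initial direction.

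## 1. Introduction

The solution landscape of an energy $E$ on $\mathbb R^d$ consists of its stationary points and their connections. It is built by perturbing a known stationary point and searching from there for new ones [11, 12]. A search for an index-$k$ saddle follows the high-index saddle dynamics (HiSD) of [13], which for $k=1$ is the gentlest ascent dynamics [4]:

$$
\begin{cases}
\dot x=-\beta\big(I-2\sum_{j=1}^k v_jv_j^\top\big)\nabla E(x),\\[2pt]
\dot v_i=-\gamma\big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\big)H(x)v_i,\qquad 1\le i\le k.
\end{cases}\tag{1.1}
$$

Here $H=\nabla^2E$, the frame $V=(v_1,\dots,v_k)$ is orthonormal, and $\beta,\gamma>0$ are relaxation parameters. The standard discretization [12] is

$$
\begin{cases}
x_n=x_{n-1}-\tau\beta\,(I-2V_{n-1}V_{n-1}^\top)\nabla E(x_{n-1}),\\[2pt]
V_n=\mathrm{GramSchmidt}\big((I-\tau\gamma H(x_{n-1}))V_{n-1}\big).
\end{cases}\tag{1.2}
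$$

### 1.1. Motivation

Zhang, Zhang and Zheng [14] proved that one step of (1.2) is an Euler step of (1.1) up to $O(\tau^2)$, so that the error on bounded time intervals is $O(\tau)$. Their aim was to ensure that the scheme finds the same saddle as the continuous dynamics. This leaves open which saddles either of them can find. Convergence near a given saddle is well understood [3, 5, 7, 8], but a search in a solution landscape starts near a different stationary point.

The closest result on this completeness problem is due to Su, Wang, Zhang, Zhao and Zheng [9]. They modify HiSD so that it crosses over from the gradient flow. For Morse–Smale energies with compact sublevel sets and simple Hessian spectra at the saddles, they prove that any two stationary points are joined by a chain of orbits of the modified system. On numerical evidence they regard the modification as necessary. In the negative direction, Levitt and Ortner [6] showed that index-1 searches can cycle. This does not exclude success from another initial direction. To our knowledge, neither completeness nor its failure has been established for (1.1) itself.

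### 1.2. Contribution

We prove results in both directions.

**(i)** Suppose that $E$ is a quadratic form plus a term with bounded and suitably Lipschitz Hessian, and that the largest eigenvalue of the quadratic form is large enough. Then every uniformly nondegenerate saddle at bounded distance is reached by one search from the $\varepsilon$-neighborhood of a given state (Theorem 3.1). No gradient-flow connection is needed. Under a non-orthogonality condition, a stationary starting point is joined to the saddle by an entire orbit (Theorem 3.2). For fine discretizations of a class of elliptic energies with uniformly nondegenerate stationary points, a random rule that does not know the targets finds all stationary points (Corollary 3.3).

**(ii)** For every compact range of $\gamma/\beta$, there are planar energies satisfying the hypotheses of [9] for which no search from one minimum finds the only saddle, for any initial direction (Theorem 4.1). So the completeness theorem of [9] is false for (1.1) with given relaxation parameters, and stiffness cannot simply be dropped from (i).

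The reachability and trapping statements also hold for (1.2) with small $\tau$. Result (i) rests on an explicit orbit along which a directional vector turns from the stiffest mode to a soft one and carries the state over a prescribed distance. Result (ii) rests on a description of planar HiSD as a system of refracted rays.

## 2. A region of attraction independent of the stiffness

Write $P=VV^\top$ and $R=I-2P$. Norms without a subscript are Euclidean or spectral. The relation between (1.1) and the Gram–Schmidt process found in [14] has an exact form, which is classical in the computation of Lyapunov exponents [1, 2].

**Lemma 2.1.** *Along any path $x(t)$, the solution $V$ of the second equation of (1.1) is the Gram–Schmidt orthonormalization of the solution of $\dot Y=-\gamma H(x)Y$, $Y(0)=V(0)$. Moreover, (1.1) induces the closed system*

$$
\dot x=-\beta R\nabla E(x),\qquad \dot P=-\gamma\,\mathcal F(H(x),P),\qquad \mathcal F(H,P):=HP+PH-2PHP.\tag{2.1}
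$$

*Proof.* We have $\dot V=-\gamma HV+\gamma V\mathsf T$, where $\mathsf T$ is upper triangular and $\mathsf T+\mathsf T^\top=2V^\top HV$. This gives (2.1). The solution of $\dot{\mathsf C}=-\gamma\mathsf T\mathsf C$, $\mathsf C(0)=I$, is upper triangular with positive diagonal, and $Y=V\mathsf C$ solves the linear equation. ∎

In Sections 2 and 3 we work under the following hypothesis.

**Assumption A.** $E(x)=\frac12x^\top Ax+G(x)$, where $A=A^\top\succeq I$ and $G\in C^3$. With $\|y\|_A^2=y^\top Ay$, for all $x,x',y$,

$$
\|\nabla^2G(x)\|\le L,\qquad \big|y^\top(\nabla^2G(x)-\nabla^2G(x'))y\big|\le L\|x-x'\|\,\|y\|_A^2 .
$$

We call $\Lambda=\|A\|$ the *stiffness*. A *$(k,\mu)$-saddle* is a stationary point $x^*$ of index $k\ge1$ whose Hessian $H_*$ has no eigenvalue in $(-\mu,\mu)$. Let the columns of $U$ be an orthonormal basis of the negative eigenspace of $H_*$, and put $P_*=UU^\top$. We denote by $\mathcal B(x^*)$ the set of initial data $(x,P)$ from which (2.1) converges to $(x^*,P_*)$.

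The next estimate does not involve $\Lambda$ or $d$, and it allows frames far from $U$.

**Theorem 2.2.** *Let Assumption A hold and let $x^*$ be a $(k,\mu)$-saddle. Set*

$$
M=L\Big(1+\frac L\mu\Big),\qquad p=\max\Big\{1,\frac{8\beta}\gamma\Big\},\qquad z_0=\frac1M\min\Big\{\frac14,\Big(\frac{\beta\mu}{8p\gamma kL}\Big)^{1/2}\Big\}.
$$

*If $\det(U^\top PU)>0$ and $\|x-x^*\|\le z_0\det(U^\top PU)^{p/2}$, then $(x,P)\in\mathcal B(x^*)$.*

*Proof.* Put $\xi=x-x^*$, $S=|H_*|^{1/2}$, $\Delta=H(x)-H_*$, and

$$
\Psi=-\log|\det U^\top V|\ge0,\qquad D=\|S(P-P_*)\|_F^2=\operatorname{tr}\big((P-P_*)H_*\big).
$$

The last equality follows from $|H_*|(I-2P_*)=H_*$. Since $A\preceq|H_*|+LI$, Assumption A gives $\|S^{-1}\Delta S^{-1}\|\le M\|\xi\|$. We estimate $\Psi$ and $\xi$ while $\delta:=M\|\xi\|e^\Psi\le1/4$.

We have $\dot V=-\gamma(I-P)HV+V\Omega$ with $\Omega$ skew-symmetric. Hence

$$
\dot\Psi=\gamma\operatorname{tr}\big((U^\top V)^{-1}U^\top(I-P)(H_*+\Delta)V\big).
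$$

The part containing $H_*$ equals $-\gamma D$, because $U^\top H_*=(U^\top H_*U)U^\top$. For the other part we use

$$
\|(U^\top V)^{-1}\|\le e^\Psi,\qquad \|S(I-P)U\|_F\le\sqrt D,\qquad \|SV\|_F\le\sqrt D+\sqrt{kL}.
$$

These hold because $\|U^\top V\|\le1$, $(I-P)U=(P_*-P)U$, and $H_*\succeq-LI$, respectively. Therefore

$$
\dot\Psi\le-\gamma D+\gamma\delta\big(D+\sqrt{kLD}\big)\le-\tfrac\gamma2D+\gamma kL\delta^2.\tag{2.2}
$$

Next, $\|S^{-1}(\nabla E(x)-H_*\xi)\|\le\frac14\|S\xi\|$. Writing $R=(I-2P_*)-2(P-P_*)$, we obtain

$$
\tfrac12\tfrac d{dt}\|\xi\|^2\le-\tfrac34\beta\|S\xi\|^2+\tfrac52\beta\sqrt D\,\|\xi\|\,\|S\xi\|\le\big(-\tfrac14\beta\mu+4\beta D\big)\|\xi\|^2.
$$

Let $Z=\|\xi\|e^{p\Psi}$, so that $\delta\le MZ$. For $Z\le z_0$ the two estimates give

$$
\tfrac12\tfrac d{dt}Z^2\le\big(-\tfrac14\beta\mu+p\gamma kLM^2Z^2\big)Z^2\le-\tfrac18\beta\mu Z^2.
$$

Thus $Z\le z_0$ persists and $Z$ decays exponentially, while $\Psi$ stays bounded by (2.2). In terms of the principal angles $\vartheta_i$ between the ranges of $P$ and $P_*$,

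$$
D\ge2\mu\sum_i\sin^2\vartheta_i\ge2\mu(1-e^{-2\Psi}).
$$

So (2.2) also forces $\Psi\to0$, that is, $P\to P_*$. ∎

A standard argument transfers convergence to the scheme; compare [3, 5].

**Lemma 2.3.** *For each compact $\mathcal C\subset\mathcal B(x^*)$ there is $\tau_0>0$ such that (1.2) converges to $x^*$ from all data in $\mathcal C$ when $\tau\le\tau_0$.*

*Proof.* The range of $V_n$ is the image of the range of $V_{n-1}$ under $I-\tau\gamma H(x_{n-1})$. Hence (1.2) induces a map on pairs $(x,P)$ that fixes $(x^*,P_*)$. In a chart centered there it has the form $y\mapsto y+\tau f(y,\tau)$. Here $\partial_yf$ is continuous, $f(0,\tau)=0$, and $f(\cdot,0)$ is the vector field (2.1).

Let $\lambda_i$ be the eigenvalues of $H_*$ in increasing order. The matrix $\partial_yf(0,0)$ is block triangular, with eigenvalues $-\beta|\lambda_i|$ for all $i$ and $-\gamma(\lambda_j-\lambda_i)$ for $i\le k<j$. In a Lyapunov norm, the map therefore contracts a fixed ball for all small $\tau$. The flow carries $\mathcal C$ into the ball of half that radius in a common finite time. The $O(\tau)$ error estimate of [14], which is uniform for data in a compact set, completes the proof. ∎

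## 3. Completeness for stiff energies

### 3.1. Nonlocal convergence

Fix $L,K,\mu,\beta,\gamma>0$, $k\ge1$ and $\varepsilon\in(0,1]$. In this subsection, the generic constant $Q$ and the constants $\lambda,\Lambda_0,\eta$ depend only on these parameters. In particular, they do not depend on $d$ or $\Lambda$.

**Theorem 3.1.** *There exist $\Lambda_0>\lambda>0$ and $\eta\in(0,\varepsilon/4]$ with the following property. Let Assumption A hold with $\Lambda\ge\Lambda_0$. Let $X$ be spanned by the eigenvectors of $A$ with eigenvalue at most $\lambda$ and by one eigenvector with eigenvalue $\Lambda$. Let $\bar x\in\mathbb R^d$, and let $x^*$ be a $(k,\mu)$-saddle with $\|x^*-\bar x\|_A\le K$.*

*Then there are $\xi_0\in X$ with $\|\xi_0\|\le3\varepsilon/4$ and an orthogonal projector $P_0$ onto a $k$-dimensional subspace of $X$ such that*

$$
\big\{(x,P):\ \|x-\bar x-\xi_0\|\le\eta,\ \|P-P_0\|\le\eta\big\}\subset\mathcal B(x^*).\tag{3.1}
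$$

*The scheme (1.2) also converges to $x^*$ from these data if $\tau$ is small enough, depending on $E$.*

The stiffness required here depends on the perturbation size. The next theorem removes that dependence, provided that $x^*-\bar x$ is not orthogonal to the unstable subspace.

**Theorem 3.2.** *After increasing $\Lambda_0$, the following also holds in the setting of Theorem 3.1. If $\nabla E(\bar x)=0$ and $\|P_*(x^*-\bar x)\|\ge\varepsilon/2$, then (1.1) has a solution on $\mathbb R$ with*

$$
\lim_{t\to-\infty}x(t)=\bar x,\qquad \lim_{t\to+\infty}(x(t),P(t))=(x^*,P_*).
$$

**Remark 3.1.** Nothing is assumed about the index or the energy of $\bar x$. When the frame is free, an HiSD connection therefore need not reflect any gradient-flow connection.

The first directional vector used below starts close to the stiffest mode, and the orbit passes through energies of order $\Lambda$. The theorems do not assert that the customary choice of low Hessian eigenvectors is sufficient.

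*Proof of Theorems 3.1 and 3.2.* The first three steps are common to both theorems. Every unit vector $u$ in the range of $P_*$ satisfies $\|u\|_A^2\le L$, since $u^\top H_*u<0$.

For Theorem 3.1, take $\bar H=A$ and $a=\pm\frac\varepsilon2u$ for one such $u$. For Theorem 3.2, take $\bar H=H(\bar x)$ and $a=0$. With a suitable sign, the vector $y=x^*-\bar x-a$ satisfies, in both cases,

$$
\|P_*y\|\ge\varepsilon/2,\qquad \|y\|\le\|y\|_A\le K':=K+\sqrt L .
$$

Let $\bar\Lambda\ge\Lambda-L$ be the largest eigenvalue of $\bar H$, with unit eigenvector $\mathbf e$. In the first case we take $\mathbf e\in X$. Let $\Pi$ be the spectral projector of $\bar H$ for the eigenvalues at most $\lambda$. We always take $\lambda\ge L$ and $\bar\Lambda\ge2\lambda$.

**Step 1: A target in the low modes.** Since $0\prec\bar H+LI\preceq(1+2L)A$, every vector $w$ satisfies

$$
\|(I-\Pi)w\|^2\le(1+2L)\lambda^{-1}\|w\|_A^2.\tag{3.2}
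$$

Complete $u_1=P_*y/\|P_*y\|$ to an orthonormal basis $u_1,\dots,u_k$ of the range of $P_*$. The frame $V'=(y/\|y\|,u_2,\dots,u_k)$ is orthonormal, and

$$
|\det U^\top V'|=\|P_*y\|/\|y\|\ge2\theta,\qquad\theta:=\varepsilon/(4K').
$$

The columns of $V'$ have bounded $A$-norm. By (3.2), for large $\lambda$ the Gram–Schmidt orthonormalization $W=(w_1,\dots,w_k)$ of $\Pi V'$ differs from $V'$ by $O(\lambda^{-1/2})$. Set

$$
r=\min\{\theta^2/(2k),\ z_0(\theta^2/2)^{p/2}\},
$$

and fix $\lambda$ so large that

$$
|\det U^\top W|\ge\theta,\qquad\|(I-\Pi)(x^*-\bar x)\|\le r/3.
$$

The function $P\mapsto\det(U^\top PU)$ is $k$-Lipschitz on projectors. Theorem 2.2 thus gives

$$
\|x-x^*\|\le r,\quad\|P-WW^\top\|\le r\quad\Longrightarrow\quad(x,P)\in\mathcal B(x^*).\tag{3.3}
$$

**Step 2: An explicit orbit.** Let $\nu=\beta/\gamma$. Let $\hat P(t)$ be the projector onto the span of $e^{-\gamma t}\mathbf e+w_1,w_2,\dots,w_k$, and put

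$$
\hat\xi(t)=\Pi a+c\operatorname{sech}^\nu(\gamma t)\,\mathbf e+c\beta\Big(\int_{-\infty}^t\operatorname{sech}^{1+\nu}(\gamma s)\,ds\Big)w_1 .\tag{3.4}
$$

This pair solves (2.1) for the energy $\frac12(\mathbf e^\top\xi)^2$. For $\hat P$ this follows from Lemma 2.1. For $\hat\xi$ it follows from

$$
-(I-2\hat P)\mathbf e=-\tanh(\gamma t)\,\mathbf e+\operatorname{sech}(\gamma t)\,w_1 .
$$

When $\beta=\gamma$, the path (3.4) is a semicircle.

Choose $0<c\le Q$ so that the coefficient of $w_1$ tends to $\|\Pi y\|$ as $t\to+\infty$. Then

$$
\hat\xi(+\infty)=\Pi(x^*-\bar x),\qquad\hat P(+\infty)=WW^\top .
$$

Fix $T_1>0$, depending only on the parameters, such that $\hat\xi(T_1)$ and $\hat P(T_1)$ are within $r/3$ of these limits.

**Step 3: Comparison with HiSD.** Put $\xi=x-\bar x$ and measure time in units of $1/\bar\Lambda$. Then (2.1) becomes

$$
\dot\xi=-\beta R\,(B\xi+n(\xi)),\qquad\dot P=-\gamma\,\mathcal F(B+N(\xi),P),\tag{3.5}
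$$

where

$$
B=\frac{\bar H}{\bar\Lambda},\qquad N(\xi)=\frac{H(\bar x+\xi)-\bar H}{\bar\Lambda},\qquad n(\xi)=\frac{\nabla E(\bar x)}{\bar\Lambda}+\int_0^1N(s\xi)\xi\,ds .
$$

We have $\|B\|=1$ and $\|N\|\le2L/\bar\Lambda$. Since $\nabla E(x^*)=0$, we also have $\|\nabla E(\bar x)\|\le(\sqrt\Lambda+L)K$.

The bounded path $\hat\xi$ and the range of $\hat P$ lie in $\operatorname{Ran}\Pi\oplus\mathbb R\mathbf e$. On this space $B-\mathbf e\mathbf e^\top$ has norm at most $\lambda/\bar\Lambda$. Subtracting the equations for $(\hat\xi,\hat P)$ from (3.5) gives

$$
\begin{aligned}
\|\tfrac d{dt}(P-\hat P)\|&\le6\gamma\|P-\hat P\|+Q\Lambda^{-1/2},\\
\|\tfrac d{dt}(\xi-\hat\xi)\|&\le(\beta+Q\Lambda^{-1})\|\xi-\hat\xi\|+Q\|P-\hat P\|+Q\Lambda^{-1/2}.
\end{aligned}
$$

Let $T>0$ and $t_0\in[-T,T_1]$. Apply Gronwall's inequality to the first line in both time directions from $t_0$, and then to the second line from $-T$. For $\Lambda$ large in terms of $T$, we obtain

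$$
\begin{aligned}
&\|(\xi-\hat\xi)(T_1)\|+\|(P-\hat P)(T_1)\|\\
&\qquad\le2e^{\beta(T+T_1)}\|(\xi-\hat\xi)(-T)\|+Q_T\big(\|(P-\hat P)(t_0)\|+\Lambda^{-1/2}\big),
\end{aligned}\tag{3.6}
$$

where $Q_T$ depends also on $T$. By (3.3), the solution converges to $(x^*,P_*)$ whenever the right-hand side is at most $r/3$.

**Step 4: Proof of Theorem 3.1.** Since $\|\Pi a\|\le\varepsilon/2$, we can choose $T\le Q$ with $\|\hat\xi(-T)\|\le3\varepsilon/4$. Set $\xi_0=\hat\xi(-T)$, $P_0=\hat P(-T)$ and $t_0=-T$. For small $\eta$ and large $\Lambda_0$, estimate (3.6) proves (3.1). The statement about the scheme follows from Lemma 2.3.

**Step 5: Proof of Theorem 3.2.** Let $\kappa=\min\{\beta,\gamma\}/4$ and $c_0=2^\nu c$. We construct a solution of (3.5) on $(-\infty,0]$ such that

$$
\|\xi(t)-c_0e^{\beta t}\mathbf e\|\le Qe^{(\beta+\kappa)t},\qquad\|(P-\hat P)(0)\|\le Q\Lambda^{-1/2}.\tag{3.7}
$$

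This is enough. Since $a=0$, the path $\hat\xi$ also satisfies the first bound. With $t_0=0$, the right-hand side of (3.6) is then at most $Qe^{-\kappa T}+Q_T\Lambda^{-1/2}$. We choose first $T$ and then $\Lambda_0$ large.

The construction is of Lyapunov–Perron type, but it needs no spectral gap. The two bounds in Assumption A give

$$
\|N(\xi)\|\le\bar\Lambda^{-1}\min\{2L,\ L\Lambda\|\xi\|\}\le Q\Lambda^{-1/2}\|\xi\|^{1/2}.
$$

Let $Q_1=c_0+\beta(4c_0+1)/\kappa$. Let $\mathcal K$ be the set of continuous paths on $(-\infty,0]$ with $\|\xi(t)\|\le Q_1e^{\beta t}$. It is closed and convex in the supremum norm. Along any $\xi\in\mathcal K$,

$$
\|N\|\le\sigma e^{2\kappa t},\qquad\|n\|\le\sigma Q_1e^{(\beta+2\kappa)t},\qquad\sigma=Q\Lambda^{-1/2}.
$$

Take $\Lambda$ so large that $\gamma\sigma/\kappa\le1/4$ and $\sigma Q_1\le1$.

We first attach a frame to each $\xi\in\mathcal K$. Let $C=\gamma(I-B)\succeq0$, let $\Pi_1$ be its spectral projector for $[0,\kappa]$, and let $\Pi_2=I-\Pi_1$. Then $C\mathbf e=0$ and $\Pi_2w_1=w_1$. Consider the equation

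$$
g(t)=\mathbf e+e^{Ct}w_1-\gamma\int_{-\infty}^te^{C(t-s)}\Pi_1Ng\,ds+\gamma\int_t^0e^{C(t-s)}\Pi_2Ng\,ds .
$$

Both integrands are bounded by $\sigma e^{\kappa(t+s)}\sup\|g\|$. So the integral operator has norm at most $1/4$ on bounded functions. The unique bounded solution satisfies $\sup\|g\|\le4$ and

$$
\|g(t)-\mathbf e-e^{Ct}w_1\|\le4\gamma\sigma\kappa^{-1}e^{\kappa t},\qquad\|g(t)-\mathbf e\|\le2e^{\kappa t}.
$$

The function $Y_1=e^{-\gamma t}g$ solves $\dot Y=-\gamma(B+N)Y$. For $j\ge2$, let $Y_j$ solve the same equation with $Y_j(0)=w_j$. These $k$ solutions are linearly independent. By Lemma 2.1, the projector $P(t)$ onto their span solves the second equation of (3.5) along $\xi$. It satisfies the second bound in (3.7), and

$$
\|(R+I)\mathbf e\|=2\|(I-P)\mathbf e\|\le4e^{\kappa t}.
$$

Next let $\Phi(t,s)$ be the propagator of $-\beta R(t)B$, so that $\|\Phi(t,s)\|\le e^{\beta(t-s)}$ for $t\ge s$. Define

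$$
\tilde\xi(t)=c_0e^{\beta t}\mathbf e-\beta\int_{-\infty}^t\Phi(t,s)\big[c_0e^{\beta s}(R+I)\mathbf e+R\,n(\xi)\big]\,ds .
$$

Then $\frac d{dt}\tilde\xi=-\beta R(B\tilde\xi+n(\xi))$ and

$$
\|\tilde\xi(t)-c_0e^{\beta t}\mathbf e\|\le\beta\kappa^{-1}(4c_0+1)e^{(\beta+\kappa)t}.
$$

Hence $\xi\mapsto\tilde\xi$ maps $\mathcal K$ into itself. It is continuous by dominated convergence. Its image is uniformly Lipschitz and decays uniformly at $-\infty$, so it is relatively compact. Schauder's theorem gives a fixed point, which solves (3.5) and satisfies (3.7). ∎

**Remark 3.2.** Let $E\in C^3$ have a bounded and Lipschitz Hessian, as in [14]. Then $E(x)+\frac\Lambda2x_{d+1}^2$ satisfies Assumption A with $A=\operatorname{diag}(I,\Lambda)$ and with $L$ independent of $\Lambda$. It has the same stationary points and indices as $E$. Thus one additional stiff coordinate makes the theorems applicable to any such energy.

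### 3.2. Application to elliptic energies

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $\mathcal W\in C^3(\mathbb R^l)$ have bounded second and third derivatives, and suppose that $\nabla\mathcal W(u)\cdot u\ge c|u|^2-c^{-1}$ for some $c>0$. We restrict

$$
E(u)=\int_\Omega\tfrac12|\nabla u|^2+\mathcal W(u)
$$

to a $d$-dimensional subspace $X_h\subset H^1(\Omega;\mathbb R^l)$ with the $L^2$ inner product. Let $A$ represent the $H^1$ inner product on $X_h$.

A *random index-$k$ search from $\bar x$* is defined as follows, with $X$ as in Theorem 3.1. Draw $x(0)-\bar x$ uniformly from the $\varepsilon$-ball of $X$. Independently draw $V(0)$ uniformly among the orthonormal $k$-frames of $X$. Then run (1.1).

**Corollary 3.3.** *Fix $\Omega,\mathcal W,\mu,\varepsilon,\beta,\gamma$. There are $d_0$ and $p_0>0$ with the following property. Suppose that $d\ge d_0$ and that no Hessian at a stationary point in $X_h$ has an eigenvalue in $(-\mu,\mu)$. Let $\bar x$ be any stationary point.*

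*(a) Each saddle of index $k\ge1$ is the limit of a random index-$k$ search from $\bar x$ with probability at least $p_0$. Consequently, $N$ independent searches find all index-$k$ saddles with probability at least $1-p_0^{-1}e^{-p_0N}$.*

*(b) Repeat these searches for every index, and repeatedly run the gradient flow from uniformly random points of the $\varepsilon$-balls in $X_h$ around the saddles found. Then, almost surely, all stationary points are found after finitely many runs.*

*The same statements hold for (1.2) when $\tau$ is small enough, depending on $X_h$.*

*Proof.* Here $G(u)=\int_\Omega\mathcal W(u)-\frac12|u|^2$. Its Hessian is bounded, and

$$
\int_\Omega|u-u'|\,|y|^2\le\|u-u'\|_{L^2}\|y\|_{L^4}^2\le Q\|u-u'\|_{L^2}\|y\|_{H^1}^2 .
$$

So Assumption A holds with $L$ independent of $X_h$. Testing the stationarity equation with $u$ bounds all stationary points in $H^1$, which provides $K$.

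By the min-max principle, the $j$-th eigenvalue of $A$ is at least the $j$-th Neumann eigenvalue of $1-\Delta$. Hence $\Lambda\to\infty$ as $d\to\infty$. For the same reason, both $\dim X$ and the possible indices are bounded independently of $X_h$.

The probability of the set (3.1) depends only on $\eta,\varepsilon,k$ and $\dim X$, and it is positive. This gives $p_0$. There are then at most $1/p_0$ saddles of each index, and a union bound proves (a).

For (b) we may assume that there are at least two stationary points. The gradient-flow basin of a minimum is then a proper open subset of $X_h$. Its boundary is nonempty, closed and invariant. Since $E$ is coercive, this boundary contains a stationary point, which cannot be a minimum. The $\varepsilon$-ball around that saddle meets the basin in a nonempty open set, and (b) follows. For the scheme, apply Lemma 2.3, whose proof also covers $k=0$. ∎

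The constant $p_0$ may be very small. The corollary establishes completeness, and it makes no claim of an advantage in cost over random restarts.

## 4. Failure of completeness in the plane

In this section $d=2$, $k=1$ and $\rho=\gamma/\beta$.

**Theorem 4.1.** *Let $\mathcal I\subset(0,\infty)$ be a compact interval. There exist a smooth energy $E_0$ and discs $D_0\subset D_1$ centered at the origin with the following properties.*

*(a) Outside a compact set, $E_0$ equals $a\|x\|^2+\mathrm{const}$ with $a>0$. It has exactly three stationary points, all nondegenerate. One is a local minimum at the origin. The other two, a saddle and the global minimum, lie outside $\overline{D_1}$.*

*(b) Let $E\in C^3$ be sufficiently close to $E_0$ in $C^2(\overline{D_1})$, and let $\rho\in\mathcal I$. Then every solution of (1.1) with $x(0)\in D_0$ remains in $D_1$ for all $t\ge0$, whatever the unit vector $v_1(0)$. The same holds for (1.2) when $\tau$ is small enough.*

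**Remark 4.1.** A planar Morse function with one saddle is Morse–Smale, and a small perturbation makes the Hessian eigenvalues at the stationary points simple. So these energies include examples satisfying the hypotheses of [9]. There is no index-2 point to search for. The landscape computed by HiSD from the minimum in $D_0$ therefore consists of that point alone, and it misses the ground state.

### 4.1. Planar HiSD as a system of rays

Write $z=x_1+ix_2$ and $v_1=e^{i\phi/2}$. Then (1.1) reads

$$
\dot z=2\beta e^{i\phi}E_z,\qquad\dot\phi=4\gamma\operatorname{Im}(e^{i\phi}E_{zz})=2\rho\operatorname{Im}(\dot z\,\partial_z\log E_z).
$$

Use logarithmic polar coordinates $z=e^{s+i\theta}$ in a region where $E_s>0$. Define $u$ and $\sigma$ by

$$
2zE_z=E_s-iE_\theta=e^{u+i\sigma},\qquad|\sigma|<\pi/2.
$$

The equation for $\phi$ becomes $\dot\phi=\rho(u_s\dot\theta-u_\theta\dot s+\dot\sigma-2\dot\theta)$. Set

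$$
\chi=\phi+\sigma-2\theta,\qquad m=2(1+\rho)s-\rho u,\qquad b=(1+\rho)\sigma .
$$

Then $\dot s+i\dot\theta=\beta e^{u-2s}e^{i\chi}$. After a positive change of time, HiSD takes the form

$$
s'=\cos\chi,\qquad\theta'=\sin\chi,\qquad\chi'=(b_s+m_\theta)\cos\chi+(b_\theta-m_s)\sin\chi .\tag{4.1}
$$

For $b=0$ these are the equations of light rays in a medium of refractive index $e^m$. In general (4.1) is a Gaussian thermostat; see [10]. We use three properties, each of which follows by direct substitution.

- **Reversibility.** Replacing $\chi$ by $\chi+\pi$ and reversing time maps solutions to solutions.
- **Conservation.** Where $E$ is radial, $j=e^m\sin\chi$ is constant along solutions.
- **Balance law.** If a graph $\chi=\Gamma(s,\theta)$ is a union of trajectories, then

$$
\partial_s(e^m\sin\Gamma)-\partial_\theta(e^m\cos\Gamma)=e^m(b_s\cos\Gamma+b_\theta\sin\Gamma).\tag{4.2}
$$

The right-hand side of (4.2) allows an annulus to deflect all radial rays to the same side. An optical medium could not do this.

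**Lemma 4.2.** *Let $\rho>0$ and $q=2(1+\rho)/\rho$. On the annulus $0\le s\le1$ there is a smooth energy with $E_s>0$, equal to $e^{qs}/q$ near both boundary circles, with the following property. For some $\delta\in(0,\pi/4)$ there is a smooth graph $\chi=\Gamma(s,\theta)$ consisting of trajectories, such that*

$$
|\Gamma|<\pi/4,\qquad\Gamma(0,\theta)=-\delta,\qquad\sin\Gamma(1,\theta)>\delta/2 .
$$

*Proof.* Take $E=q^{-1}e^{q(s+f)}$ with $f=\alpha f_1+\alpha^2f_2$, where $f_1,f_2$ are supported in $0<s<1$ and $\alpha$ is small. Then

$$
m=-\rho\big(qf+\log|1+f_s-if_\theta|\big),\qquad b=(1+\rho)\arg(1+f_s-if_\theta).
$$

The parts of $m$ and $b$ that are linear in $f$ are $-\rho(qf+f_s)$ and $-(1+\rho)f_\theta$.

For small $\alpha$ and $\chi_0$, the trajectories entering at $s=0$ with $\chi=\chi_0$ form a graph $\Gamma$ that depends smoothly on $(\alpha,\chi_0)$. For $\alpha=0$ it is $\Gamma\equiv\chi_0$.

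First let $\chi_0=0$ and write $\Gamma=\alpha\Gamma_1+\alpha^2\Gamma_2+O(\alpha^3)$. Choose

$$
f_1=h_s,\qquad h=\omega(s)\cos(\theta-s),\qquad0\ne\omega\in C_c^\infty(0,1).
$$

The first-order coefficients of $m$ and $b$ are $m_1=-\rho(qh_s+h_{ss})$ and $b_1=-(1+\rho)h_{s\theta}$. From $\partial_s\Gamma_1=\partial_sb_1+\partial_\theta m_1$ we get

$$
\Gamma_1=-(1+2\rho)h_{s\theta}-\rho q\,h_\theta ,
$$

which vanishes at $s=1$.

Now integrate (4.2) over the annulus. Using $\iint b_s=0$ and $h_{\theta\theta}=-h$, the terms of order $\alpha^2$ give

$$
\begin{aligned}
\int_0^{2\pi}\Gamma_2(1,\theta)\,d\theta&=\iint\big(m_1\partial_sb_1+\Gamma_1\partial_\theta b_1\big)\\
&=-\rho(1+\rho)q\iint\big(h_{ss}h_{s\theta}+h_sh_\theta\big)\\
&=2\pi(1+\rho)^2\int_0^1\big(2\omega^2+3\omega'^2\big)\,ds=:4\pi c_*>0 .
\end{aligned}
$$

The contribution of $f_2$ to $\Gamma_2(1,\theta)$ is $-\rho q\,\partial_\theta\int_0^1f_2\,ds$. This can be any smooth function of mean zero. We choose $f_2$ so that $\Gamma_2(1,\cdot)\equiv2c_*$.

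Finally let $\delta=c_*\alpha^2$ and $\chi_0=-\delta$. Since $\partial\Gamma/\partial\chi_0=1+O(\alpha)$, we obtain $\Gamma(1,\theta)=\delta+O(\alpha^3)$. A small $\alpha>0$ completes the proof. ∎

### 4.2. Proof of Theorem 4.1

**Step 1: A trapping set for one ratio.** Fix $\rho$. Extend the energy of Lemma 4.2 radially to $s<0$ and $s>1$ by $E_s=\exp(qs-m(s)/\rho)$. We choose the smooth profile $m$, flat and equal to zero at $s=0$ and $s=1$, so that

$$
m_s>0\ \text{ for }s<0,\qquad m_s<0\ \text{ for }1<s\le2,\qquad e^{m(2)}<\delta/2,
$$

and $m_s=2$ for $s\le-1$ and for $s\ge3$. Where $m_s=2$, the energy has the form $a\|x\|^2+\mathrm{const}$ with $a>0$. Thus $E$ is smooth on $\mathbb R^2$, and the origin is its only stationary point. The function $j$ extends continuously by zero to the states over the origin.

Let $\mathcal N=\mathcal N_-\cup\mathcal N_0\cup\mathcal N_+$, where

$$
\begin{aligned}
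\mathcal N_-&=\{-\infty\le s\le0,\ j\ge-\sin\delta\},\\
\mathcal N_0&=\{0\le s\le1,\ \Gamma\le\chi\le\Gamma+\pi\},\\
\mathcal N_+&=\{1\le s\le2,\ j\ge\delta/2\}.
\end{aligned}
$$

This set is compact, and it does not meet $s=2$. We claim that it is forward invariant.

A trajectory cannot leave $\mathcal N_\pm$ while it stays in the corresponding range of $s$, because $j$ is conserved. The same is true of $\mathcal N_0$, because both $\Gamma$ and, by reversibility, $\Gamma+\pi$ consist of trajectories.

It remains to check the circles $s=0$ and $s=1$, on which $j=\sin\chi$. A trajectory tangent to either circle stays on it. The transversal crossings are listed below.

| Crossing | Range of $\chi$ | Set entered |
|---|---|---|
| outward at $s=0$, from $\mathcal N_-$ | $[-\delta,\pi/2)$ | $\mathcal N_0$ |
| inward at $s=0$, from $\mathcal N_0$ | $(\pi/2,\pi-\delta]$ | $\mathcal N_-$, with $j\ge\sin\delta$ |
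| outward at $s=1$, from $\mathcal N_0$ | $[\Gamma(1,\theta),\pi/2)$ | $\mathcal N_+$, with $j>\delta/2$ |
| inward at $s=1$, from $\mathcal N_+$ | within $(\pi/2,\pi)$ | $\mathcal N_0$ |

This proves the claim.

**Step 2: The trapping is strict.** We show that every trajectory in $\mathcal N$ meets the interior of $\mathcal N$. The two circular orbits at $s=0,1$ with $\chi=\pi/2$ are interior. A trajectory on $\Gamma$ or $\Gamma+\pi$ crosses the annulus $0\le s\le1$. It then enters the interior, by the second and third rows of the table.

The remaining boundary trajectories have $j=-\sin\delta$ in $s<0$, or $j=\delta/2$ in $s>1$. In these regions

$$
s'^2=1-j^2e^{-2m},\qquad s''=m_s\sin^2\chi .
$$

By the signs of $m_s$, such a trajectory has at most one turning point, which is nondegenerate. It therefore reaches $0<s<1$ in finite time. There it is either interior or on one of the two graphs.

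Let $\varphi_t$ be the HiSD flow. The interior of $\mathcal N$ is forward invariant, since $\varphi_t$ is an open map. By compactness there is $T>0$ with

$$
\varphi_t(\mathcal N)\subset\varphi_T(\mathcal N)\subset\operatorname{int}\mathcal N\qquad\text{for all }t\ge T.\tag{4.3}
$$

**Step 3: A robust wall.** Choose $s_1\le-2$ with $e^{m(s_1+1)}<\sin\delta$. Then $\mathcal N$ contains every state with $s\le s_1+1$, whatever its direction. We call the annulus $\{s_1\le s\le4\}$, with this energy, a *wall*.

Consider any energy that is $C^2$-close to this one on the wall, and any ratio close to $\rho$. We normalize $\beta=1$ by rescaling time. Suppose that a trajectory travels from $s\le s_1+1$ to $s\ge3$. Its segment from the last visit to $s\le s_1+1$ until the first arrival at $s=3$ starts in $\mathcal N$ and lies over the wall.

By Gronwall's inequality, for a time $T$ this segment stays uniformly close to the unperturbed trajectory with the same initial state. By (4.3) it is then back in $\mathcal N$. Repeating the argument shows that it always stays close to $\mathcal N\subset\{s<2\}$. This contradicts its arrival at $s=3$.

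The same argument applies to (1.2) in blocks of $\lceil T/\tau\rceil$ steps. Indeed, by [14] each step is an Euler step up to $O(\tau^2)$, and for small $\tau$ the steps are too short to jump across $s_1\le s\le s_1+1$ or $3\le s\le4$.

**Step 4: Assembly.** Each wall blocks an open interval of ratios, and finitely many such intervals cover $\mathcal I$. Replacing $E(x)$ by $c_1E(x/c_2)+c_3$, with $c_1,c_2>0$, changes HiSD only by a dilation and a rescaling of time. Each wall has the form $a\|x\|^2+\mathrm{const}$ near both of its boundary circles. So rescaled copies of the finitely many walls can be glued smoothly, one around another.

Fill the inner disc $D_0$ and the exterior of the outer disc $D_1$ with the matching quadratics. Step 3 then proves (b).

It remains to add a second well outside $\overline{D_1}$. There we use the value $t$ of the radial energy and the angle $\theta$ as coordinates, and replace the energy by $t-Cg_1(t)g_2(\theta)$. The functions $g_1,g_2\ge0$ are smooth bumps, and $g_1$ is supported above the values that the energy takes on $\overline{D_1}$. We require that $g_2$ have a single critical point in $\{g_2>0\}$, a nondegenerate maximum. We also require that $g_1'$ have a single critical point in $\{g_1'>0\}$.

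The new stationary points are the solutions of $g_2'=0$ and $Cg_1'g_2=1$. For large $C$ there are exactly two. At both, the Hessian in these coordinates is $\operatorname{diag}(-Cg_1''g_2,\,-Cg_1g_2'')$. The second entry is positive, and the first has opposite signs at the two points. So one is a nondegenerate saddle and the other is a nondegenerate minimum, which is global for large $C$. This proves (a). ∎

## 5. Concluding remarks

With free initial frames, the unmodified HiSD reaches every uniformly nondegenerate saddle at bounded distance once the energy is stiff enough. In the plane, by contrast, an annulus without stationary points can stop every index-1 search for a prescribed compact range of relaxation ratios.

The iterates $x_n$ of (1.2) depend only on the ranges of the frames. Replacing Gram–Schmidt by the nearest-point projection onto the Stiefel manifold, as suggested at the end of [14], leaves these ranges unchanged. All our statements about (1.2) therefore hold for that variant too.

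Three questions are not settled here. Our counterexample is planar, and Remark 3.2 shows that it cannot be lifted by adding very stiff coordinates, so a counterexample for $d\ge3$ needs another construction. We also do not know whether one Morse energy can defeat all ratios $\gamma/\beta$ at once. Finally, we do not know whether the non-orthogonality condition in Theorem 3.2, which can fail for symmetric problems, is necessary.

## References

[1] G. Benettin, L. Galgani, A. Giorgilli and J.-M. Strelcyn, Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them, *Meccanica* 15 (1980).

[2] L. Dieci, R. D. Russell and E. S. Van Vleck, On the computation of Lyapunov exponents for continuous dynamical systems, *SIAM J. Numer. Anal.* 34 (1997).

[3] Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341.

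[4] W. E and X. Zhou, The gentlest ascent dynamics, *Nonlinearity* 24 (2011).

[5] Y. Hu and L. Grazioli, Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space, arXiv:2601.03931.

[6] A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, *SIAM J. Numer. Anal.* 55 (2017).

[7] Y. Luo, X. Zheng, X. Cheng and L. Zhang, Convergence analysis of discrete high-index saddle dynamics, *SIAM J. Numer. Anal.* 60 (2022).

[8] B. Shi, L. Zhang, X. Zheng and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049.

[9] H. Su, H. Wang, L. Zhang, J. Zhao and X. Zheng, Improved high-index saddle dynamics for finding saddle points and solution landscape, arXiv:2502.03694.

[10] M. P. Wojtkowski, Magnetic flows and Gaussian thermostats on manifolds of negative curvature, *Fund. Math.* 163 (2000).

[11] J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang and L. Zhang, Construction of a pathway map on a complicated energy landscape, *Phys. Rev. Lett.* 124 (2020).

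[12] J. Yin, B. Yu and L. Zhang, Searching the solution landscape by generalized high-index saddle dynamics, *Sci. China Math.* 64 (2021).

[13] J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, *SIAM J. Sci. Comput.* 41 (2019).

[14] L. Zhang, P. Zhang and X. Zheng, Understanding high-index saddle dynamics via numerical analysis, arXiv:2402.11280.
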